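# Solving Mixed Integer Programs with Cuts from the Optimal Tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cutting plane method that adds one cut from an optimal simplex tableau at each iteration and never discards a cut. With minimal valid inequalities it can converge to a wrong value, even with one integer variable. We prove that it can be made to converge on every feasible mixed integer program over a rational polytope, provided one may choose among optimal bases, take integer combinations of rows, and weaken the resulting Gomory cuts. Under these rules, finite termination is possible exactly when the optimal bound has finite split rank. In particular, it is possible whenever the integer part of the optimal solution is unique. With two integer variables, allowing one triangle cut makes finite termination always possible. We do not bound the number of cuts.

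## 1 Introduction

Let $P\subset\mathbb R^n$ be a polytope given by rational inequalities, and let $z$ be a rational linear function. We consider the program

$$\text{(IP)}\qquad z^*=\min\{z(\xi):\ \xi=(x,y)\in P,\ x\in\mathbb Z^q\},$$

which is assumed feasible throughout. A *basis* is a set of $n$ linearly independent constraints. In terms of their slacks $s_1,\dots,s_n$, the tableau reads

$$x=f+\sum_j r^js_j,\qquad z=\ell+\sum_j\bar c_js_j. \tag{1}$$

The *cone* of the basis is $\{s\ge0\}$ and its *apex* is the point $s=0$. The basis is *optimal* if its apex satisfies all constraints and $\bar c\ge0$.

Let $B\subset\mathbb R^q$ be a closed convex set with $f$ in its interior. Assume $B$ is *lattice-free*, that is, no integer point lies in its interior. If $\psi_B$ is the gauge of $B-f$, then

$$\sum_j\psi_B(r^j)s_j\ge1 \tag{2}$$

is valid for (IP). Borozan and Cornuéjols [7] proved that the finite minimal valid functions for the semi-infinite relaxation of (1) are the gauges of the maximal such sets.

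Call an affine function of $x$ *integral* if its coefficients and constant term are integers. A *split* is a set $\{0\le g\le1\}$ with $g$ integral and nonconstant. For a split, (2) is the Gomory mixed integer cut from an integer combination of the rows of (1), with all slacks treated as continuous.

These cuts are meant to be used in a loop: solve the linear program, cut from the optimal tableau, and repeat. We ask whether this loop can solve (IP).

**Definition 1.1.** *A* step *chooses an optimal basis of the current system and a split $B$ with $f$ in its interior. It adds one inequality $\sum_j\alpha_js_j\ge1$ with rational coefficients $\alpha_j\ge\psi_B(r^j)$. A* run *is a sequence of steps. A finite run* solves *(IP) if its final system has an optimal basis with $f\in\mathbb Z^q$.*

Thus every step cuts off an optimal vertex, and no constraint is ever deleted.

Gomory's algorithm [14] is finite when the objective is constrained to be an integer. Lee's recent variant [16] keeps this assumption. Without it, Cook, Kannan and Schrijver [10] showed that no finite number of split cuts may suffice. On an example of Owen and Mehrotra [17], the usual Gomory algorithm does not even converge to the optimum; see also [15].

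The convergent methods that we know for general objectives use more than the optimal tableau. Owen and Mehrotra [17] generate disjunctive cuts at all nearly optimal vertices. Del Pia and Weismantel [13] iterate entire closures. The finite algorithms of [3, 11, 15] apply disjunctions to larger parts of the formulation than one optimal basis. Every split cut is implied by cuts (2) from bases, but these bases may be infeasible [1, 4]. Bhardwaj and Narayanan [6] construct sequences of split cuts that each remove an optimal vertex. Their objective is an integer function of the integer variables, and their cuts are not restricted to a basis.

We show that the restriction to optimal tableaux costs nothing in the bounds that split cuts can prove. Let $\pi(x,y)=x$, let $P^-=P\cap\{z<z^*\}$, and let $Z$ be the convex hull of the vectors $x$ that occur in optimal solutions of (IP). An inequality has *finite split rank* if it can be derived by a finite sequence of split cuts, each applied to the whole current polytope.

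**Theorem 1.2.** *Let (IP) be a feasible program over a rational polytope.*

*(a) There is a finite or infinite run whose linear programming values converge to $z^*$.*

*(b) The following are equivalent.*

- *(i) Some finite run solves (IP).*
- *(ii) The inequality $z\ge z^*$ has finite split rank.*
- *(iii) Every face of $Z$ that meets $\pi(P^-)$ has its relative interior contained in the interior of a split.*

*(c) If $q=2$, some finite run solves (IP), provided one step may use a lattice-free triangle in place of a split.*

The equivalence of (ii) and (iii) is due to Del Pia [12], following Basu, Cornuéjols and Margot [5]; see also [9, Section 7]. The new statements are (a), (c) and the implication from (iii) to (i).

**Corollary 1.3.** *A finite run solves (IP) if all optimal solutions have the same $x$, if the integer variables are binary, or if $z$ depends only on $x$.*

Indeed, in the first and third cases $Z$ does not meet $\pi(P^-)$. In the second case, vertices of $Z$ do not meet $\pi(P^-)$, and every other face has a nonconstant coordinate, which gives the split in (iii). For fixed $P$, the first case covers all objectives outside a finite union of hyperplanes.

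Weakening cannot be avoided. In Example 2.5 the optimal basis and the minimal cut are unique at every iteration, and the values converge to $0$ although $z^*=1$. The difficulty is that cuts hide the constraints they came from, so later cuts are derived from ever flatter cones. We overcome it by cutting alternately at two distant ends of the polytope. The cuts at one end raise the bound until the original constraints at the other end are exposed again.

Section 2 describes the cuts that we use. Section 3 proves Theorem 1.2.

## 2 Cuts from an Optimal Basis

A *relaxation* is $P$ or a system obtained from $P$ by a finite run. We use the same letter for a system and its polytope, and write $\operatorname{val}(Q)=\min_Q z$. Every relaxation contains all feasible solutions of (IP). The *level* of a point is its $z$-value. All cuts and all chosen levels and parameters are rational.

**Lemma 2.1.** *Take an optimal basis, and let $B$ be a split or a lattice-free polytope with $f$ in its interior. Let $H$ be an affine function that is negative at the apex and nonnegative at all points of the cone with $x\notin\operatorname{int}B$. Then $H\ge0$ can be written as $\sum\alpha_js_j\ge1$ with $\alpha_j\ge\psi_B(r^j)$.*

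*Proof.* Scale $H$ so that $H=\sum\alpha_js_j-1$. If $\psi_B(r^j)>0$, evaluate $H$ at the point of the $j$th ray with $s_j=1/\psi_B(r^j)$. If $\psi_B(r^j)=0$, start from a feasible solution and increase $s_j$. Then $x$ stays outside $\operatorname{int}B$, so $\alpha_j\ge0$. □

Say that a basis *certifies* an affine function $E$ if $E\ge0$ on its cone and $E=0$ at its apex.

**Lemma 2.2.** *Let $Q$ be a relaxation and $\ell=\operatorname{val}(Q)$.*

*(a) Let $\varphi$ be affine, with minimum $m$ on the optimal face. Some optimal basis certifies $\varphi-m+\kappa(z-\ell)$ for all large $\kappa$.*

*(b) Suppose $\ell<z^*$ and $z\ge\ell$ is one of the constraints of $Q$. If $E\ge0$ on $Q$ and $E$ vanishes at an optimal point $p$, then some optimal basis certifies $E$.*

*Proof.* For (a), take a basis that is optimal for $z+\varepsilon\varphi$ along a sequence $\varepsilon\downarrow0$.

For (b), write $E=\lambda(z-\ell)+\sum\mu_js_j$ with nonnegative coefficients, using slacks of constraints tight at $p$. The coefficient $\lambda$ is bounded because $Q$ has a point above level $\ell$. Choose $\lambda$ maximal. By Carathéodory's theorem we may assume that the $s_j$ are linearly independent and that all $\mu_j>0$. Then $z-\ell$ is not in their span, since otherwise $\lambda$ could be increased. Extend these constraints and $z\ge\ell$ to a basis at a vertex of the face on which they are all tight. This basis is optimal and certifies $E$. □

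The next cut is the one behind Gomory's lexicographic argument, with the objective treated as a continuous variable.

**Lemma 2.3.** *Let $\varphi$ be integral and $0<m<b\le1$. Suppose an optimal basis of value $\ell$ certifies $\varphi-m+\kappa(z-\ell)$. If $K\ge0$ and $Km\ge\kappa b$, then a step can add*

$$\varphi\ge b-K(z-\ell). \tag{3}$$

*Proof.* The apex has $\varphi=m$ and violates (3). On the cone we have $z\ge\ell$, so (3) holds where $\varphi\ge1$. Where $\varphi\le0$,
$$K(z-\ell)\ge\frac bm\,\kappa(z-\ell)\ge\frac bm(m-\varphi)\ge b-\varphi.$$
Apply Lemma 2.1 to the split $\{0\le\varphi\le1\}$. □

We call (3) a *wall*. It stands at $\varphi=b$ on level $\ell$ and recedes at rate $K$ as the level rises.

The *profile* of $\varphi$ on $Q$ is $\mu(t)=\min\{\varphi(\xi):\xi\in Q,\ z(\xi)=t\}$. It is convex and piecewise linear on the interval $z(Q)$, which contains $[\operatorname{val}(Q),z^*]$. A *rate bound* for $\varphi$ on $Q$ is a Lipschitz constant $\kappa>0$ of $\mu$ that is also large enough for Lemma 2.2(a). In particular,

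$$\varphi\ge\mu(t)-\kappa(z-t)\quad\text{on }Q\cap\{z\ge t\}. \tag{4}$$

Lemmas 2.2 and 2.3 now give the following.

**Corollary 2.4.** *Let $\varphi$ be integral, with profile $\mu$ and rate bound $\kappa$ on $Q$, and let $t<z^*$. Assume one of the following:*

- *$Q'=Q$ and $t=\operatorname{val}(Q)$;*
- *$Q'$ is a later relaxation that has the constraint $z\ge t$ and contains a point with $z=t$ and $\varphi=\mu(t)$.*

*If $0<\mu(t)<b\le1$ and $K\ge\kappa/\mu(t)$, then a step from $Q'$ can add $\varphi\ge b-K(z-t)$.*

**Example 2.5.** Minimize $z$ over $x\in\mathbb Z$ and real $y_1,y_2,z$, subject to
$$y_1,y_2\ge0,\qquad y_1\le3y_2+2x-1,\qquad y_2\le3y_1+1-2x,$$
$$z\le1,\qquad z\ge1-10x,\qquad z\ge10x-9,$$
and, with $w=1$,
$$y_1\le wz+x,\qquad y_2\le3wz+1-x. \tag{5}$$
The constraints force $0\le x\le1$, and they force $z=1$ when $x$ is an integer. The point $(x,y_1,y_2,z)=(0,0,1,1)$ is feasible, so $z^*=1$.

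For $w\ge1$, let $s_1,\dots,s_4$ be the slacks of $y_1\ge0$, of the two constraints (5), and of $y_1\le3y_2+2x-1$. Then
$$x=\frac15+\frac{8s_1+9s_2-3s_3-s_4}{10},\qquad z=-\frac1{5w}+\frac{2s_1+s_2+3s_3+s_4}{10w}.$$
The apex $(\frac15,0,\frac15,-\frac1{5w})$ satisfies all other constraints strictly, so this is the only optimal basis. For $q=1$ the only minimal valid function is Gomory's. It gives $s_1+\frac98s_2+\frac32s_3+\frac12s_4\ge1$, which is
$$y_1\le9wz+x.$$

Now exchange $x$ with $1-x$ and $y_1$ with $y_2$. The first two lines of constraints are unchanged. The new cut and the second constraint of (5) become (5) with $3w$ in place of $w$. Older constraints of this form are strictly satisfied at the new apex, because $z<0$ there. The computation therefore repeats forever, with values $-1/(5\cdot3^k)\to0$. By Corollary 1.3, weaker cuts solve this program in finitely many steps.

## 3 Raising the Bound

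### 3.1 Levels below the optimal value

We prove that the value can be raised to any level below $z^*$ while a prescribed point of that level is kept.

**Proposition 3.1.** *Let $Q$ be a relaxation, $\operatorname{val}(Q)<\ell<z^*$ and $\ell'>\ell$. Let $p\in Q$ have level $\ell$. There is a finite run from $Q$ whose last cut is $z\ge\ell$, and which removes neither $p$ nor any point of $Q\cap\{z\ge\ell'\}$.*

We begin with the case in which one split suffices.

**Lemma 3.2.** *Let $\operatorname{val}(Q)<\ell<z^*$, and let $g$ be integral with $0<g<1$ on $Q\cap\{z\le\ell\}$. Then some finite run from $Q$ ends with the cut $z\ge\ell$ and leaves exactly the set $Q\cap\{z\ge\ell\}$.*

*Proof.* Choose $\delta>0$ with $\delta\le g\le1-\delta$ on $Q\cap\{z\le\ell\}$. Let $\kappa$ be a rate bound for both $g$ and $-g$ on $Q$. Suppose the current set is $Q\cap\{z\ge t\}$ with $t<\ell$. Suppose also that either no cut has been added and $t=\operatorname{val}(Q)$, or the last cut was $z\ge t$. Put $\gamma=\min\{\ell-t,\delta/\kappa\}$. It suffices to replace $t$ by $t+\gamma$ in two steps.

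By Corollary 2.4 we can add the wall
$$W:=g-1+(z-t)/\gamma\ge0.$$
It removes all of level $t$. By (4) it holds on $Q\cap\{z\ge t+\gamma\}$, and it holds strictly on level $t+\gamma$. So the new value $t'$ satisfies $t<t'<t+\gamma$.

Take any optimal basis, and let $g'\in[\delta,1-\delta]$ be the value of $g$ at its apex. Since the value has increased, $W$ is in the basis and has a positive multiplier $\lambda$. Thus $z-t'=\lambda W+E$, where $E$ is nonnegative both on the cone and on $Q\cap\{z\ge t\}$. For some number $\kappa'$ we have
$$E/\lambda=g'-g+\kappa'(z-t').$$
Since $\kappa$ is a rate bound for $-g$, some point of $Q$ on level $t$ has $g\ge g'-\kappa(t'-t)$. Evaluating $E$ there gives $\kappa'\le\kappa$. Hence $g\le1-\delta+\kappa(z-t)$ on the cone.

On the cone, therefore, $g\ge1$ implies $z\ge t+\gamma$. So does $g\le0$, because $W\ge0$. By Lemma 2.1 we can add $z\ge t+\gamma$. □

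For the general case we need two places to cut. The rotation argument below is the classical one from the theory of Chvátal–Gomory cuts [8, 19].

**Lemma 3.3.** *Let $T\subset\mathbb R^q$ be a compact convex set with more than one point and no integer point. There are two integral functions whose minima on $T$ lie in $(0,1)$ and whose sets of minimizers are disjoint.*

*Proof.* We prove the following claim for every nonempty compact convex $T$ without integer points, by induction on $\dim T$. If $\varphi$ is integral and $F$ is its set of minimizers on $T$, then each neighborhood of $F$ contains all minimizers of some integral function with a nonintegral minimum on $T$.

If $T$ is a point, take a fractional coordinate. Otherwise we may assume $\dim F<\dim T$, since if $F=T$ we can replace $\varphi$ by a coordinate that is not constant on $T$. If $\min_T\varphi\notin\mathbb Z$ we are done, so assume $\min_T\varphi=0$. By induction, some integral $\varphi'$ has $\min_F\varphi'\notin\mathbb Z$. As the integer $N$ grows, $\min_T(\varphi'+N\varphi)$ tends to $\min_F\varphi'$, and the minimizers approach $F$. A large $N$ proves the claim.

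Apply the claim to $x_i$ and $-x_i$, for a coordinate that is not constant on $T$, using disjoint neighborhoods. Then subtract the integer parts of the two minima. □

We use two kinds of *certificates* for a nonempty compact convex set $T$. One kind is an integral function $g$, which *fits* $T$ if $0<g<1$ on $T$. The other is a tuple $(\varphi_1,\varphi_2,a_1,a_2,\eta)$, with $\varphi_i$ integral, $a_i$ and $\eta$ positive rationals, and $b_i:=a_i+8\eta\le1$. The tuple *fits* $T$ if

$$a_i<\min_T\varphi_i<a_i+2\eta\quad(i=1,2), \tag{6}$$
$$\text{each point of }T\text{ has }\varphi_1>b_1\text{ or }\varphi_2>b_2. \tag{7}$$

If $T$ has no integer point, some certificate fits it. This is clear when $T$ is a point, and otherwise it follows from Lemma 3.3 with $\eta$ small. Fix an enumeration of all certificates.

*Proof of Proposition 3.1.* We give a recursive procedure. The polytope $T=\pi(Q\cap\{z\le\ell\})$ is nonempty and has no integer point. Take the first certificate that fits $T$. If it is a function $g$, apply Lemma 3.2. Assume now that it is a tuple.

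Let $\mu_i$ be the profile of $\varphi_i$ on $Q$, and let $\kappa$ be a rate bound for both functions. Divide $[\operatorname{val}(Q),\ell]$ by equally spaced levels $t_0<\dots<t_N$, with a spacing $\gamma$ such that
$$\gamma\le\ell'-\ell,\qquad \kappa\gamma\le\tfrac12\eta\min\{a_1,a_2\}.$$
Put $K=6\eta/\gamma$. Let the indices $i_0,\dots,i_{N-1}$ alternate between $1$ and $2$, and end with an index $i$ for which $\varphi_i(p)>b_i$. This is possible by (7).

Call $k<N$ *active* if $\mu_{i_k}(t_k)<b_{i_k}$. In that case let $p_k$ minimize $\varphi_{i_k}$ on level $t_k$ of $Q$. Call $N$ active too, with $p_N=p$. By (7) and the choice of the last index,

$$\varphi_{i_k}(p_{k+1})>b_{i_k}\quad\text{whenever }k+1\text{ is active}. \tag{8}$$

Starting from $Q_0=Q$, we construct relaxations with

$$Q\cap\{z\ge t_k+\gamma/2\}\ \subseteq\ Q_k\ \subseteq\ Q\cap\{z\ge t_k\}. \tag{9}$$

We also ensure that, if $k\ge1$ is active, then $p_k\in Q_k$ and the last cut of $Q_k$ is $z\ge t_k$. The case $k=N$ is the proposition.

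Suppose $Q_k$ has been constructed, and write $i=i_k$. If $k$ is not active, let $Q_k'=Q_k$. If $k$ is active, obtain $Q_k'$ by adding the wall
$$\varphi_i\ge b_i-K(z-t_k).$$
Corollary 2.4 allows this, since $\mu_i(t_k)>a_i$ and $K\ge\kappa/a_i$.

**Claim 1:** $\varphi_i\ge a_i+2\eta$ on $Q_k'\cap\{z\le t_{k+1}\}$.

If $k$ is active, the wall gives $\varphi_i\ge b_i-6\eta$ there. Otherwise (4) gives $\varphi_i\ge b_i-\kappa\gamma$.

**Claim 2:** $Q_k'$ contains $Q\cap\{z\ge t_{k+1}+\gamma/2\}$.

By (9) we need only check the wall. On this set, (4) gives $\varphi_i\ge a_i-\kappa(z-t_k)$. This implies the wall, because
$$(K-\kappa)(z-t_k)\ge\tfrac32\left(6\eta-\tfrac12\eta\right)>8\eta.$$

**Claim 3:** If $k+1$ is active, then $p_{k+1}\in Q_k'$ and $\operatorname{val}(Q_k')<t_{k+1}$.

By (8) and (9), all points of $Q$ close to $p_{k+1}$ belong to $Q_k'$. Some of them lie below level $t_{k+1}$, since $\operatorname{val}(Q)<t_{k+1}$.

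If $\operatorname{val}(Q_k')\ge t_{k+1}$, then $k+1$ is not active, and we put $Q_{k+1}=Q_k'$. Otherwise we call the procedure on $Q_k'$ with the levels $t_{k+1}$ and $t_{k+1}+\gamma/2$. The point to be kept is $p_{k+1}$ if $k+1$ is active, and any point of $Q_k'$ on level $t_{k+1}$ if it is not. By Claims 2 and 3, the result $Q_{k+1}$ has the required properties.

**Claim 4:** The procedure terminates.

Each call makes finitely many recursive calls. If one did not terminate, there would be an infinite chain of nested calls, with sets $T_1\supseteq T_2\supseteq\cdots$. By Claim 1 and (6), the certificate used for $T_j$ fits no later set. So the certificates used along the chain are distinct.

The intersection $T_\infty$ of the chain is nonempty, compact and convex, and it has no integer point. Some certificate therefore fits it. By compactness, that certificate fits $T_j$ for all large $j$. Since the procedure takes the first certificate that fits, only finitely many certificates are used, a contradiction. □

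Theorem 1.2(a) is trivial if $\operatorname{val}(P)=z^*$. Otherwise it follows by applying Proposition 3.1 along a sequence of levels increasing to $z^*$.

### 3.2 The optimal level

Call $d=z^*-z$ the *depth*. For a relaxation $Q$, write $Q^-=Q\cap\{d>0\}$ and $Q^0=Q\cap\{d=0\}$. Our aim is to make $Q^-$ empty. Every construction below stops as soon as this happens, so we assume $Q^-\ne\emptyset$. Then $Q^0$ lies in the closure of $Q^-$. Also, every point of $Z$ is the projection of a point of $Q^0$, which we call a *lift*.

**Lemma 3.4.** *Let $\varphi$ be integral and positive on $Q^-$. Let $\xi^0$ minimize $\varphi$ on $Q^0$, with value $m$. Let $m<b\le1$ and $0\le\theta<b$, where $\theta=0$ if $m=0$. For all large $K$ there is a point $p_K\in Q$ of depth $\delta=(b-\theta)/K$, with $p_K\to\xi^0$ as $K\to\infty$, that has the following property.*

*Let $Q'$ be $Q$ or a later relaxation, containing $p_K$ and a deeper point, and let $0<\delta'<\delta$. Then some finite run from $Q'$ ends with the cut $\varphi\ge\theta+Kd$, and its other cuts keep all points of $Q'$ of depth at most $\delta'$.*

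*Proof.* For small $d\ge0$ the profile of $\varphi$ equals $m+\kappa d$, for some number $\kappa$. By convexity, $E=\varphi-m-\kappa d$ is nonnegative on $Q$. Fix a point of $Q^-$ where $E=0$. Let $p_K$ be the point of depth $\delta$ on the segment joining it to $\xi^0$. Then $E(p_K)=0$.

For large $K$ we have $0<m+\kappa\delta<b$ and $K(m+\kappa\delta)\ge\kappa b$. The last inequality is clear if $m>0$, and it is an equality if $m=0$. Use Proposition 3.1 to raise $Q'$ to the level of $p_K$, keeping $p_K$ and all points of depth at most $\delta'$. By Lemma 2.2(b), an optimal basis certifies $E$. Lemma 2.3 then gives the wall $\varphi\ge b-K(\delta-d)=\theta+Kd$. □

Let $T_0=\pi(P\cap\{d\ge0\})$. This is a rational polytope with integer hull $Z$. By the theorem of Chvátal and Schrijver [8, 19], there are integral functions $\chi_1,\dots,\chi_N$ such that

$$\chi_k>0\text{ on }T_{k-1},\qquad T_k:=T_{k-1}\cap\{\chi_k\ge1\},\qquad T_N=Z. \tag{10}$$

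**Lemma 3.5.** *Let $v$ be an affine function of $x$ that is positive on $Z$. From any relaxation, a finite run reaches a relaxation $Q$ with $Q^-=\emptyset$ or with $v>0$ on $Q\cap\{d\ge0\}$.*

*Proof.* We prove the statement with $T_k$ in place of $Z$, by induction on $k$. The case $k=0$ is trivial.

Let $v>0$ on $T_k$. By linear programming duality there are $\lambda\ge0$ and $\theta\in(0,1)$ such that $v-\lambda(\chi_k-\theta)>0$ on $T_{k-1}$. By induction we can make both this function and $\chi_k$ positive on $Q\cap\{d\ge0\}$. It remains to enforce $\chi_k\ge\theta$ there.

If $\min_{Q^0}\chi_k<1$, use Lemma 3.4 with $b=1$. Otherwise the profile of $\chi_k$ exceeds $\theta$ at all small depths, and Proposition 3.1 removes the other depths. □

The next lemma gives strict inequalities on $Q^-$ that may be tight on $Z$. It builds two walls that recede at the same rate and brings both into one optimal basis.

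**Lemma 3.6.** *Let $h$ and $g$ be integral, and suppose $u=h+g$ and $v=h+1-g$ are positive on $Q^-$. Suppose some $\xi^0\in Q^0$ has $u=0$ and $v=1$. Assume that $v>0$ on $Q^0$, or that some point of $Q^0$ has $v=0<u$. Then a finite run from $Q$ reaches a relaxation $\bar Q$ with $h>0$ on $\bar Q^-$.*

*Proof.* Suppose first that no point of $Q^0$ has both $u>0$ and $v<1$. By convexity, $u$ vanishes on $Q^0$ or $v\ge1$ on $Q^0$. Since profiles are Lipschitz, there is a constant $L$ such that, correspondingly, $u\le Ld$ or $v\ge1-Ld$ on $Q^-$. Use Lemma 3.4 to add $u\ge Kd$ with $K>L$. In the first case no point of positive depth remains. In the second, $2h=u+v-1\ge(K-L)d>0$ at all remaining points of positive depth.

Otherwise choose a rational $\xi^1\in Q^0$ with $u(\xi^1)>0$ and $\theta:=v(\xi^1)<1$. By hypothesis we can take $\theta=0$ if $\min_{Q^0}v=0$. We may take $\xi^0$ rational too. The open segment from $\xi^0$ to $\xi^1$ contains a point where $u=v-\theta$. Call this common value $t$, so that $0<t<1-\theta$. Choose
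$$t<t_3<t_2<t_1<1-\theta,$$
and let $K$ be large.

Apply Lemma 3.4 to $v$ with $b=\theta+t_1$, to add
$$V:=v-\theta-Kd\ge0.$$
Let the other cuts keep all points of depth at most $(t_1+t_2)/(2K)$.

Next consider Lemma 3.4 for $u$ on the original $Q$, with minimizer $\xi^0$ and $b=t_2$. Its point $p_K$ has depth $t_2/K$, and $V(p_K)\to1-\theta-t_2>0$. So $p_K$ and slightly deeper points are still present. We can therefore add
$$U:=u-Kd\ge0,$$
with the other cuts keeping all points of depth at most $t_3/K$. Call the result $Q''$.

Fix a rational point of $Q^-$, and let $\Delta$ be the triangle it spans with $\xi^0$ and $\xi^1$. The equation $u=v-\theta$ defines a segment that enters the relative interior of $\Delta$, and along it $u=t+O(d)$. So for large $K$ there is a point $\rho$ in the relative interior of $\Delta$ with $U(\rho)=V(\rho)=0$ and $Kd(\rho)<t_3$. In particular $\rho\in Q''$.

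All cuts added to $Q$, other than $U$ and $V$, are strict at $\rho$. Indeed, each is violated by a point of the relaxation from which its run started, and is satisfied by all points of that relaxation near $\rho$. It cannot then be tight at $\rho$, as one sees on the segment from $\rho$ to the violating point.

**Claim:** After a further finite run, some optimal basis contains both $U$ and $V$.

We have $U(\xi^0)=V(\xi^1)=0$, $V(\xi^0)>0$ and $U(\xi^1)>0$. So $U$ and $V$ are linearly independent. Moreover, an identity

$$d(\rho)-d=\alpha U+\beta V \tag{15}$$

on $\Delta$ forces $\alpha,\beta>0$, by evaluation at $\xi^0$ and $\xi^1$.

Suppose $\rho$ is optimal in $Q''$. Any optimal basis expresses $d(\rho)-d$ as a nonnegative combination of slacks that vanish at $\rho$. Those belonging to $Q$ vanish on all of $\Delta$. So (15) holds on $\Delta$, with $\alpha$ and $\beta$ the multipliers of $U$ and $V$. Both are positive, so both constraints are in the basis.

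Suppose $\rho$ is not optimal. Then (15) cannot hold on all of $\mathbb R^n$, so $U$, $V$ and $z-z(\rho)$ are linearly independent. Use Proposition 3.1 to add $z\ge z(\rho)$ while keeping $\rho$. Extend these three constraints to a basis at a vertex of the face on which they are tight. This basis is optimal, which proves the claim.

Put $H=h-Kd$. Then
$$H=U-g=V+\theta+g-1.$$
At the apex of the basis, $g=(1-\theta)/2\in(0,1)$ and $H<0$. On the cone, $H\ge0$ if $g\le0$ and also if $g\ge1$. By Lemma 2.1 we can add $h\ge Kd$. □

Call a nonempty face $M$ of $Z$ *separable* if it is disjoint from $\pi(P^-)$ or if its relative interior lies in the interior of a split. We use induction on faces, as in the split rank results of [5, 12].

**Proposition 3.7.** *Let $h$ be integral and nonnegative on $Z$, and let $M=Z\cap\{h=0\}$ be nonempty. Suppose $M$ and all its nonempty faces are separable. From any relaxation, a finite run reaches a relaxation $Q$ with $h>0$ on $Q^-$.*

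*Proof.* We use induction on $\dim M$. We may multiply $h$ by any positive integer.

Suppose $M$ is disjoint from $\pi(P^-)$. The minimum of $z$ over $P\cap\{x\in M\}$ is then $z^*$. By duality there is a rational affine function $w$ of $x$ with $w\le0$ on $M$ and $w\ge d$ on $P$. Evaluating at lifts shows that $w=0$ on $M$. Scale $w$ to be integral. It remains positive on $P^-$.

Scale $h$ so that $2h\ge w$ on $Z$, and put $g=w-h$. Then $u=h+g$ equals $w$, and $v=h+1-g$ is at least $1$ on $Z$. By Lemma 3.5 we can make $v$ positive on $Q\cap\{d\ge0\}$. Now apply Lemma 3.6, with $\xi^0$ a lift of a vertex of $M$.

Suppose instead that $0<g<1$ on the relative interior of $M$, with $g$ integral. The vertices of $M$ are integer points, so $M_0=M\cap\{g=0\}$ and $M_1=M\cap\{g=1\}$ are nonempty proper faces of $M$. Scale $h$ so that $u=h+g$ and $v=h+1-g$ are nonnegative on $Z$ and vanish there exactly on $M_0$ and $M_1$, respectively. By induction we can make $u$ and $v$ positive on $Q^-$. Lifts of points of $M_0$ have $(u,v)=(0,1)$, and lifts of points of $M_1$ have $(u,v)=(1,0)$. Lemma 3.6 applies. □

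*Proof of Theorem 1.2(b).* Every step adds a split cut, so (i) implies (ii).

For completeness we recall why (ii) implies (iii). Suppose a face $M$ violates (iii), and let $Q\subseteq P$ be a convex set containing all feasible solutions. If $\pi(Q^-)$ meets $M$, then it contains the relative interior of $M$, by taking convex combinations with lifts. For any split, some point of this relative interior lies outside the interior of the split. The corresponding point of $Q^-$ survives every cut from that split. Hence $\pi(Q^-)$ still meets $M$ after any finite sequence of split cuts.

Now assume (iii). Proposition 3.7 with $h=0$ gives a finite run after which $Q^-$ is empty, that is, $\operatorname{val}(Q)=z^*$.

It remains to expose an integral solution. Go through the functions $\chi_1,\dots,\chi_N$ of (10) in order. At stage $k$ the projection of the optimal face lies in $T_{k-1}$, so $\chi_k$ is positive on it. If its minimum there is less than $1$, Lemmas 2.2(a) and 2.3 give a wall with $b=1$, which enforces $\chi_k\ge1$ on the optimal face. At the end the optimal face projects onto $Z$. Its lexicographically smallest point therefore has $x\in\mathbb Z^q$, and this point is the apex of an optimal basis. □

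*Proof of Theorem 1.2(c).* If a face of $Z$ meets $\pi(P^-)$, its relative interior lies in $\pi(P^-)$ and so contains no integer point. It follows that all vertices and edges of $Z$ are separable.

A lattice polygon without interior integer points either lies in a split or is unimodularly equivalent to $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ [18]. By part (b) we may therefore assume that $Z=\{u_1,u_2,u_3\ge0\}$ is such a triangle, with $u_i$ integral and $u_1+u_2+u_3=2$. By Proposition 3.7 we can make all three functions positive on $Q^-$.

Choose $1>b_1>b_2>b_3>2/3$ and let $K$ be large. Use Lemma 3.4 to add the walls $u_i\ge Kd$ for $i=1,2,3$ in turn. For the $i$th wall take $b=b_i$, and let $\xi^0$ be a lift of the midpoint of the edge $u_i=0$. The other two functions equal $1$ at $\xi^0$, so $p_K$ satisfies the earlier walls strictly. As in Lemma 3.6, let the auxiliary cuts keep all points up to a depth greater than the next one needed. After the third wall, that depth is $2/(3K)$.

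The centroid of $Z$ is interior to $Z$, so $Q$ has a point above it at every small depth. At depth $2/(3K)$ this point is still present, and all three walls are tight at it. The walls are linearly independent, as their values at lifts of the vertices of $Z$ show. Their sum is $2-3Kd\ge0$. Hence they extend to an optimal basis whose $f$ is the centroid.

On the cone of this basis, $x\notin\operatorname{int}Z$ gives $u_i\le0$ for some $i$, and so $d\le0$. By Lemma 2.1 with $B=Z$, we can add $z\ge z^*$. We finish as in part (b). □

**Remark 3.8.** Part (c) does not extend to $q=3$, even if every step may use an arbitrary lattice-free set. Let $B\subset\mathbb R^3$ be a maximal lattice-free polytope with integer vertices and more than four facets; such polytopes are listed in [2]. Let $P\subset\mathbb R^4$ be the pyramid with base $B\times\{0\}$ and apex $(f,-1)$, where $f\in\operatorname{int}B$, and let $z$ be the last coordinate.

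Every relaxation contains the base, so a run that reaches $z^*=0$ must add the cut $z\ge0$. Consider the cone from which this cut is derived. Its section at $z=0$ contains $B$ and has at most four facets. By maximality of $B$, this section has an integer point in its interior. The cone then contains a point with the same $x$ and with $z<0$, so the cut is not valid for the cone's mixed integer points.

## 4 Conclusion

For a feasible mixed integer program over a rational polytope, weakened Gomory cuts from optimal tableaux prove every bound that split cuts can prove. They approach the optimal value on every instance, and they solve the program whenever finitely many split cuts establish that value. Minimal valid inequalities do not have this property. They are the strongest cuts available from one tableau, but they can make all later tableaux useless.

Our results concern what these cuts can achieve, and they do not give a practical selection rule. The procedure of Section 3.1 is effective but takes a target level as input. The construction of Section 3.2 uses $z^*$ and $Z$. We have no useful bound on the length of the runs, and we rely on choosing among optimal bases. It remains open here whether that choice is needed, and whether polynomially many steps suffice for fixed $q$ when a finite run exists.
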